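\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GS}{\mathcal{GS}}

\title{Recursive kernel density estimators with an unknown propensity score:\\ asymptotic normality with nearly minimal memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{Abstract}: Slaoui (2016) proved a limit theorem for a recursive kernel density estimator under missing data, with a known propensity score. We let the score be an unknown function of $d$ covariates, and construct weights, computed in one pass, for which the same limit theorem holds. At the rate $n^{-2/5}$ the condition is $s_1+s_2>2d/5$, where $s_1$ and $s_2$ are the H\"older exponents of the inverse score and of the conditional density as functions of the covariates. Up to logarithmic factors, no one-pass method reaches the same accuracy at a point with less memory. If $s_1>d/2$ and $s_1+5s_2>2d$, the necessary and sufficient memory is exactly of order $\log n$ bits, as it is with a known score. We also study the memory needed for the whole curve.

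\medskip
\noindent\textit{Mathematics Subject Classification}: Primary 62G07, 62L20; Secondary 62D10, 68W27.\\
\textit{Key words and phrases}: Density estimation; missing at random; stochastic approximation; memory lower bounds.

\section{Introduction}
When some observations are missing, a kernel density estimator (KDE) can be corrected by dividing each observed term by its propensity score. Nonrecursive estimators with estimated scores were studied by Wang (2008) and Dubnicka (2009). Recently, Baraket et al.\ (2026) proved asymptotic normality on the simplex with Nadaraya--Watson scores. Their theorem needs a smooth covariate density and fewer covariates than the dimension of the response.

Slaoui (2016) proposed a recursive version, based on the algorithm of Mokkadem et al.\ (2009). His Theorem~1 gives its weak pointwise convergence rate, and the proof treats the scores as known numbers. In his applications they are estimated from the stored sample. The theorem does not cover that estimator, and the saving in storage is lost.

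Memory has since been studied in related problems. Quan and Lin (2022) determined the memory needed to estimate a regression curve in one pass. Online semiparametric estimators that store a growing sieve are analysed in arXiv:2612.49820, and arXiv:2612.42591 contains a memory lower bound for Gaussian mean testing with nonignorable missingness. The closest methods come from uniformity testing; see Diakonikolas et al.\ (2019), Canonne and Yang (2023) and Li and Lyu (2025). These works do not give the limit law or the memory cost of a density estimator with an unknown score.

In this paper we obtain both conclusions of Slaoui's theorem, with unchanged limits, when the score is unknown and nonparametric and the covariate density has no smoothness. We then show that the memory used at a point is optimal up to logarithms, at every polynomial accuracy covered by our assumptions. In a large region $O(\log n)$ bits suffice, although storing the score itself to any polynomial accuracy would take polynomially many. For the whole curve our bounds match outside a range of exponents that we specify.

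Several ingredients are borrowed. A bias equal to a product of two projection errors is the basis of Robins et al.\ (2008) and Newey and Robins (2018). Telescoping over resolutions is the multilevel idea of Giles (2008). For linear stochastic approximation with a constant step, see Gy\"orfi and Walk (1996). Holding an observation and comparing it with later ones goes back to Alon et al.\ (1999), and is used by Diakonikolas et al.\ (2019). The sources of the lower bound technique are given with its proof.

Section~\ref{sec:est} defines the estimators and Section~\ref{sec:main} states the results. Section~\ref{sec:app} works out the optimal rate, and Section~\ref{sec:conc} concludes. The upper bounds are proved in Appendix~\ref{app:A} and the lower bounds in Appendix~\ref{app:B}.

\section{The estimator}\label{sec:est}
Let $(V_i,T_i,\delta_i)$ be independent copies of $(V,T,\delta)$. The covariate $V\in[0,1]^d$ has density $g$. The real variable $T$ has density $f$ and conditional density $f(t|v)$. We observe $O_i=(V_i,\delta_i,X_i)$, where $\delta_i\in\{0,1\}$ and $X_i=\delta_iT_i$. The data are missing at random:
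\[
\Pb[\delta=1\mid V,T]=\pi(V),\qquad w=1/\pi .
\]
Given stepsizes $(\gamma_n)$, bandwidths $(h_n)$ and a kernel $K$, the estimator with a known score is
\begin{equation}\label{eq:oracle}
f_n(x)=(1-\gamma_n)f_{n-1}(x)+\gamma_n\delta_nw(V_n)h_n^{-1}K\big(h_n^{-1}[x-X_n]\big),\qquad f_0=0 .
\end{equation}
We replace $w(V_n)$ by a random weight $W_n$:
\begin{equation}\label{eq:fn}
\widehat f_n(x)=(1-\gamma_n)\widehat f_{n-1}(x)+\gamma_n\delta_nW_nh_n^{-1}K\big(h_n^{-1}[x-X_n]\big),\qquad \widehat f_0=0 .
\end{equation}
The stored value is rounded to a multiple of $n^{-3}$ after step $n$.

The parameters of the weights are constant on each \emph{epoch} $\{n,\dots,2n-1\}$, where $n$ is a power of $2$. We write $L=\log n$. On finitely many initial epochs we set $W_i=0$.

An \emph{$m$-cube} is a dyadic subcube of $[0,1]^d$ of volume $1/m$. For such a cube $Q$, let $\phi_Q$ be the vector of monomials of degree at most $\max\{s_1,s_2\}$ in the coordinates that map $Q$ onto $[0,1]^d$; the exponents $s_1,s_2$ are those of (A4) below. We scale $\phi_Q$ by a fixed constant so that $|\phi_Q|\le1$, and set it to zero outside $Q$. All the weights are built from
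\begin{equation}\label{eq:sa}
\theta_t=\mathcal R\Big[\theta_{t-1}+\eta\,\phi_Q(V_t)\big(\Upsilon_t-\delta_t\phi_Q(V_t)^\top\theta_{t-1}\big)\Big],\qquad\theta_0=0 .
\end{equation}
Here $\eta\le1/2$ is a step and $\Upsilon_t$ is a response. The map $\mathcal R$ rounds each coordinate at random, without bias, to an adjacent multiple of a given mesh; it leaves multiples of the mesh unchanged. An \emph{$(\eta,N)$-fit on $Q$} is the polynomial $\widehat w_Q=\phi_Q^\top\theta_N$ obtained from $N$ consecutive observations, with $\Upsilon_t=1$ and mesh $\eta$.

\paragraph{Multilevel weights.}
Take powers of $2^d$ with $M\le m_0<\dots<m_J=\bar k$, and put $m_{-1}=m_0$. With $C_1$ a large constant, let
\[
\eta_l=\max\Big\{\tfrac12m_{l-1}^{-2s_1/d},\ \frac{4C_1m_lL}{n}\Big\},\qquad N_l=\Big\lceil\frac{C_1m_lL}{\eta_l}\Big\rceil .
\]
At level $l$, cut the epoch into intervals of length $N_l$, the last one possibly shorter. For an interval $I$ of this level, all the fits are $(\eta_l,N_l)$-fits computed from the $N_l$ observations just before $I$.
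\begin{enumerate}
\item At level $0$, compute the fit on every $m_0$-cube. For $i\in I$, put $W_i^{(0)}=\sum_Q\widehat w_Q(V_i)$.
\item At level $l\ge1$, draw one $m_l$-cube $Q$ uniformly in each $M$-cube, with independent draws for each interval. Let $P$ be the $m_{l-1}$-cube containing $Q$. Compute the fits on these cubes only, and put
\[
u=\frac{m_l}{M}\sum_{Q\text{ drawn}}\one_Q\,(\widehat w_Q-\widehat w_P).
\]
During $I$, run (\ref{eq:sa}) on each of the $M$ cubes $P$, with step $1/2$, response $\delta_tu(V_t)$ and mesh $\eta_l$. Let $\zeta_i$ be the sum of the resulting polynomials just before time $i$. Put $W_i^{(l)}=(u-\zeta_i)(V_i)$.
\end{enumerate}
The weight is $W_i=\sum_{l=0}^JW_i^{(l)}$. It depends neither on $x$ nor on the $T_i$. Subtracting $\zeta_i$ removes the polynomial component of $u$, which lets the variance benefit from the smoothness of $f(t|\cdot)$.

\paragraph{Delayed weights.}
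For one given $x$, most observations contribute almost nothing to (\ref{eq:fn}). Select observation $i$ with probability
\[
p_i=\delta_i\min\big\{1,\,L\tau_n^{-1}\big|K(h_i^{-1}[x-X_i])\big|\big\},
\]
where $\tau_n$ is defined in (\ref{eq:not}). A selected observation waits while we compute, from the \emph{next} $N=\lceil C_1\bar kL^2\rceil$ observations, an $(L^{-1},N)$-fit on the $\bar k$-cube $Q$ containing $V_i$. Then $W_i=\widehat w_Q(V_i)/p_i$. We put $W_i=0$ if $i$ is not selected, or if at least $C_2L(1+Nh_n/\tau_n)$ observations are already waiting, where $C_2$ is a large constant. Step $i$ of (\ref{eq:fn}) is performed at time $i+N$.

\medskip
We write $f_n^*$ for the estimate available at time $n$. It equals $\widehat f_n$ with multilevel weights, and $\widehat f_{n'}$ for a deterministic $n'\sim n$ with delayed weights.

\section{Assumptions and main results}\label{sec:main}
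\begin{defi}[Galambos and Seneta, 1973]
A positive sequence $(v_n)$ belongs to $\GS(\gamma)$ if $n(1-v_{n-1}/v_n)\to\gamma$.
\end{defi}

\begin{defi}
A recursive algorithm has a state $\sigma_t$ which is a measurable function of $t$, $\sigma_{t-1}$, $O_t$ and an independent random seed, with $\sigma_0$ fixed. Its estimate at time $n$ is a function of $n$, $\sigma_n$ and $x$. It uses $S$ bits if each of $\sigma_1,\dots,\sigma_n$ takes at most $2^S$ values.
\end{defi}

Fix $s_1,s_2>0$ and $C_0\ge4$, and put $s=s_1+s_2$. Let $\|\cdot\|_{C^t}$ be the H\"older norm of order $t$ on $[0,1]^d$, which includes the supremum norm. We assume the following.
\begin{description}
\item[(A1)] $K$ is bounded and continuous, $\int K=1$, $\int zK(z)dz=0$ and $\int z^2|K(z)|dz<\infty$.
\item[(A2)] (i) $0<\gamma_n<1$ and $(\gamma_n)\in\GS(-\alpha)$ with $1/2<\alpha\le1$.\\
(ii) $(h_n)\in\GS(-a)$ with $0<a<\alpha$.\\
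(iii) $\lim n\gamma_n\in\,]\rho,\infty]$, where $\rho=\min\{2a,(\alpha-a)/2\}$.
\item[(A3)] $f$ is twice differentiable and $|f^{(2)}|\le C_0$.
\item[(A4)] $C_0^{-1}\le g\le C_0$, $\|w\|_{C^{s_1}}\le C_0$, $\sup_t\|f(t|\cdot)\|_{C^{s_2}}\le C_0$, and $s>\rho d$.
\end{description}
The first three are essentially Slaoui's assumptions; $a<\alpha$ ensures that the variance tends to zero. Let $\mathcal F$ be the set of laws satisfying (A3) and (A4). Put
\[
\xi=\lim(n\gamma_n)^{-1},\quad R(K)=\int K^2,\quad\mu_2(K)=\int z^2K(z)dz,\quad f_\pi(t)=\int\frac{f(t|v)}{\pi(v)}g(v)dv .
\]
Let $r_n=\sqrt{\gamma_n/h_n}$ if $a\ge\alpha/5$, and $r_n=h_n^2$ otherwise, so that $(r_n)\in\GS(-\rho)$. Finally, let
\begin{equation}\label{eq:not}
\tau_n=\frac{r_n^2h_n}{\gamma_n},\qquad k_n=r_n^{-d/s},\qquad\Delta_n=k_n^{-2s_1/d}+h_nk_n^{-2s_2/d}+\frac{k_n}{n}.
\end{equation}
We have $\tau_n=1$ if $a\ge\alpha/5$, and $\tau_n\to\infty$ otherwise.

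Write $[y]$ for the smallest power of $2^d$ that is at least $y$. We take $\bar k=[k_nL^{d/s}]$ and one of three tunings.
\begin{description}
\item[(T1)] Multilevel weights with $M=m_0=\min\{\bar k,[L^{4+2d/s}(1+k_n\Delta_n/\tau_n)]\}$ and $m_l=2^dm_{l-1}$.
\item[(T2)] If $k_n\Delta_n=O(n^{-c})$ for some $c>0$: multilevel weights with $M=1$, $m_0=[\sqrt L]$ and $m_l=\min\{\bar k,[m_{l-1}^{1+\epsilon}]\}$, where $\epsilon>0$ is a small constant.
\item[(T3)] Delayed weights.
\end{description}

\begin{prop}[Bias and variance of $\widehat f_n-f_n$]\label{prop:1}
Under (A1)--(A4) and any of (T1)--(T3), uniformly in $x$ and over $\mathcal F$,
\[
\E\big[\widehat f_n(x)-f_n(x)\big]=o(r_n),\qquad\Var\big[\widehat f_n(x)-f_n(x)\big]=o(r_n^2).
\]
\end{prop}

\begin{theor}[Weak pointwise convergence with an unknown score]\label{th:1}
Assume (A1)--(A4), use any of (T1)--(T3), and let $f_\pi$ be continuous at $x$.
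\begin{enumerate}
\item If $\gamma_n^{-1}h_n^5\to c\in[0,\infty[$, then
\[
\sqrt{\gamma_n^{-1}h_n}\,\big(f_n^*(x)-f(x)\big)\xrightarrow{\mathcal D}\mathcal N\left(\frac{\sqrt c\,f^{(2)}(x)\mu_2(K)}{2(1-\rho\xi)},\ \frac{f_\pi(x)R(K)}{2-(\alpha-a)\xi}\right).
\]
\item If $\gamma_n^{-1}h_n^5\to\infty$, then
\[
h_n^{-2}\big(f_n^*(x)-f(x)\big)\xrightarrow{\Pb}\frac{f^{(2)}(x)\mu_2(K)}{2(1-2a\xi)} .
\]
\item For a constant $C$, the number of bits stored at time $n$ is of order at most
\[
\Big(1+\frac{k_n\Delta_n}{\tau_n}\Big)\log^Cn\ \text{ under (T1)},\qquad\log n\ \text{ under (T2)},\qquad\Big(1+\frac{k_nh_n}{\tau_n}\Big)\log^Cn\ \text{ under (T3)}.
\]
\end{enumerate}
\end{theor}

Note that $\rho=2a$ when $c>0$. For a constant score, take an independent uniform $V$. Then $f_\pi=f/\pi$, and (A4) holds with arbitrarily large exponents. Parts 1 and 2 become Theorem~1 of Slaoui (2016), now without knowledge of $\pi$. (With the factor $\sqrt\pi$ in his normalization, the limiting mean should carry that factor too.)

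In the rest of this section, $\gamma_n\sim\gamma_0/n$ and $h_n=h_0n^{-a}$ with $0<a\le1/5$. Thus $r_n\asymp n^{-2a}$ can be any polynomial rate up to the optimal one. Fix a sufficiently large constant $D$. An algorithm is \emph{accurate at $x$} if, for every law in $\mathcal F$, its estimate at time $n$ is within $Dr_n$ of $f(x)$ with probability at least $2/3$.

\subsection{Global density estimation}
Since Proposition~\ref{prop:1} is uniform in $x$, the square roots of $\E\int(\widehat f_n-f)^2f$ and $\E\int(f_n-f)^2f$ differ by $o(r_n)$. Let $S_n^{\rm glob}$ be the least number of bits used by an algorithm whose state does not depend on $x$ and which is accurate at every $x\in[0,1]$.

\begin{theor}[Memory for the curve]\label{th:2}
Assume (A1)--(A4), and put $\mathcal M_n^{\rm glob}=h_n^{-1}+k_n\Delta_n/\tau_n$. For large $n$,
\[
S_n^{\rm glob}\le\mathcal M_n^{\rm glob}\log^Cn ,
\]
and this bound is achieved by an estimator that satisfies Parts 1 and 2 of Theorem~\ref{th:1} on $[0,1]$. If $s_1\le s_2$ or $k_n=O(nh_n)$, then also $S_n^{\rm glob}\ge c\,\mathcal M_n^{\rm glob}/\log^3n$ for some $c>0$.
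\end{theor}

\subsection{Local density estimation}
Let $S_n^{\rm loc}$ be the least number of bits used by an algorithm that is accurate at one point $x$ given in advance. Here the lower bound needs no further condition.

\begin{theor}[Memory for a point]\label{th:3}
Assume (A1)--(A4), and put
\[
\mathcal M_n^{\rm loc}=1+\frac{k_n}{\tau_n}\min\{h_n,\Delta_n\}.
\]
There are $c,C>0$ such that, for large $n$,
\[
c\max\Big\{\log n,\ \frac{\mathcal M_n^{\rm loc}}{\log^3n}\Big\}\le S_n^{\rm loc}\le\mathcal M_n^{\rm loc}\log^Cn .
\]
Under the condition in (T2), $S_n^{\rm loc}\asymp\log n$.
\end{theor}

\section{Applications}\label{sec:app}
Take $a=1/5$. Then $r_n\asymp n^{-2/5}$, $k_n\asymp n^{2d/(5s)}$ and
\[
1+k_n\Delta_n\asymp\big(1+k_n^{1-2s_1/d}\big)\big(1+h_nk_n^{1-2s_2/d}\big).
\]
Substitution in the three theorems gives the following result.

\begin{coro}
Let $a=1/5$ and $s>2d/5$, and put
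\[
\mu=\frac{2(d-2s_1)_++(2d-s_1-5s_2)_+}{5s},\qquad\mu_{\rm loc}=\min\Big\{\mu,\frac{(2d-s)_+}{5s}\Big\}.
\]
\begin{enumerate}
\item Up to logarithmic factors, $n^{\mu_{\rm loc}}$ bits suffice for the normal limit at a point, and are necessary even for the rate $n^{-2/5}$.
\item Polylogarithmic memory suffices at a point if and only if $s\ge2d$, or both $s_1\ge d/2$ and $s_1+5s_2\ge2d$. If the last two inequalities are strict, then $S_n^{\rm loc}\asymp\log n$.
\item Up to logarithmic factors, $n^{\max\{\mu,1/5\}}$ bits suffice for the curve. They are necessary if $s\ge d/2$ or $s_1\le s_2$.
\end{enumerate}
\end{coro}

\paragraph{Computational cost.}
When $s_1=s_2=2$, the normal limit holds with up to nine covariates. The table gives the optimal exponents of $n$ in the memory. Its last row is the cost of storing a fit on all the $\bar k$-cubes. For $d\le3$, a point needs $\Theta(\log n)$ bits.
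\begin{center}
\begin{tabular}{lccccccc}
\hline
$d$&$\le3$&4&5&6&7&8&9\\
\hline
One point&0&0&0.1&0.2&0.4&0.6&0.7\\
Whole curve&0.2&0.2&0.2&0.2&0.4&0.6&0.8\\
All cubes&$d/10$&0.4&0.5&0.6&0.7&0.8&0.9\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conc}
The limit theorem for the recursive KDE remains valid when the score is learned in the same pass, and the memory this requires at a point is determined up to logarithms. The results are asymptotic, and the tunings use $s_1$, $s_2$ and $C_0$. We make no claim for $s\le\rho d$. For the curve at the rate $n^{-2/5}$, we have not proved a matching lower bound when $s_2<s_1$ and $2d/5<s<d/2$.

\appendix
\section{Technical proofs for the recursive estimators}\label{app:A}
The letters $c,C$ denote positive constants that do not depend on $n$, on $x$ or on the law in $\mathcal F$. We always take $n$ large. By (A4), $\bar k\le n^{1-c}$, so $\eta_l\le1/2$, $N_l\le n/2$, and the delay is $o(n)$. Sequences in $\GS$ vary by bounded factors over two consecutive epochs. Put
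\begin{gather*}
Y_i=h_i^{-1}K\big(h_i^{-1}[x-T_i]\big),\qquad b_i(v)=\E[Y_i\mid V_i=v],\\
Z_i=\delta_iw(V_i)Y_i,\qquad R_i=\delta_iW_iY_i-Z_i ,
\end{gather*}
and let $\langle u,u'\rangle=\E[\delta u(V)u'(V)]$, with norm $\|\cdot\|$. Then
\begin{equation}\label{eq:Y}
\|b_i\|_{C^{s_2}}\le C,\qquad\E[Y_i^2\mid V_i]\le C/h_i,\qquad\E[\delta_iu(V_i)Y_i]=\langle u,b_i\rangle .
\end{equation}

For an $m$-cube $Q$, the matrix $G_Q=\E[\delta\phi_Q(V)\phi_Q(V)^\top]$ has its eigenvalues in $[c/m,\min\{1,C/m\}]$, because $\pi g$ is bounded above and below. The orthogonal projection on piecewise polynomials,
\[
\Pi_m\psi=\sum_Q\phi_Q^\top G_Q^{-1}\langle\phi_Q,\psi\rangle ,
\]
therefore satisfies $\|\Pi_m\psi\|_\infty\le C\|\psi\|_\infty$. It reproduces Taylor polynomials, so
\[
\|w-\Pi_mw\|_\infty\le Cm^{-s_1/d},\qquad\|b_i-\Pi_mb_i\|_\infty\le Cm^{-s_2/d}.
\]
In particular,
\begin{equation}\label{eq:prod}
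|\langle w-\Pi_{\bar k}w,b_i\rangle|=|\langle w-\Pi_{\bar k}w,b_i-\Pi_{\bar k}b_i\rangle|\le C\bar k^{-s/d}\le Cr_n/L .
\end{equation}

Let $\omega_{n,i}=\gamma_i\prod_{j=i+1}^n(1-\gamma_j)$ and $\omega_{n,0}=\prod_{j=1}^n(1-\gamma_j)$, so that $f_n(x)=\sum_{i=1}^n\omega_{n,i}Z_i$. We quote the following lemma from Mokkadem et al.\ (2009); see also Lemma~1 of Slaoui (2016).

\begin{lemma}\label{lem:1}
Let $(v_n)\in\GS(-v^*)$, $p>0$ and $p-v^*\xi>0$. Then $\omega_{n,0}^p=o(v_n)$ and
\[
\sum_{i=1}^n\omega_{n,i}^p\gamma_i^{1-p}v_i\sim\frac{v_n}{p-v^*\xi}.
\]
If $v_i$ is replaced by $o(v_i)$ in the sum, the sum is $o(v_n)$.
\end{lemma}
By (A2)(iii), the lemma applies to $v_n=r_n^p$ for every $p>0$.

\begin{lemma}\label{lem:2}
Run (\ref{eq:sa}) on an $m$-cube with i.i.d.\ triples $(V_t,\delta_t,\Upsilon_t)$. Suppose that $\E[\Upsilon^2\one_Q(V)]\le\kappa^2/m$ and that the mesh is at most $\kappa\eta$. Put $\theta^*=G_Q^{-1}\E[\phi_Q(V)\Upsilon]$ and $\tilde\theta_t=\theta_t-\theta^*$. Then $|\theta^*|\le C\kappa$ and
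\begin{gather*}
\E[\tilde\theta_t\mid\text{past}]=(\Id-\eta G_Q)\tilde\theta_{t-1},\\
\E|\tilde\theta_t|^2\le C\kappa^2\big(\eta+e^{-c\eta t/m}\big),\qquad\E|\theta_t-\theta_{t-1}|^2\le C\kappa^2/m .
\end{gather*}
If $\theta_t'$ is such a recursion on a disjoint cube $Q'$, with the same observations, $\eta$ and $\kappa$, then $|\E\,\tilde\theta_t\tilde\theta_t'^\top|\le C\kappa^2e^{-c\eta t/m}$.
\end{lemma}

\begin{proof}
The bound on $\theta^*$ follows from the Cauchy--Schwarz inequality. We have
\[
\theta_t-\theta_{t-1}=-\eta\delta_t\phi_Q(V_t)\phi_Q(V_t)^\top\tilde\theta_{t-1}+\eta\nu_t .
\]
The term $\nu_t$ includes the rounding error and vanishes unless $V_t\in Q$. Given the past, it is centred with second moment at most $C\kappa^2/m$. This gives the conditional mean. Since $|\phi_Q|\le1$, it also gives
\[
\E\big[|\tilde\theta_t|^2\mid\text{past}\big]\le|\tilde\theta_{t-1}|^2-(2\eta-2\eta^2)\tilde\theta_{t-1}^\top G_Q\tilde\theta_{t-1}+\frac{C\eta^2\kappa^2}m\le\Big(1-\frac{c\eta}m\Big)|\tilde\theta_{t-1}|^2+\frac{C\eta^2\kappa^2}m .
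\]
Iteration bounds $\E|\tilde\theta_t|^2$, and the bound on the increment follows.

Two recursions on disjoint cubes never move at the same time. Hence $\Gamma_t=\E\,\tilde\theta_t\tilde\theta_t'^\top$ satisfies
\[
\Gamma_t=\Gamma_{t-1}-\eta G_Q\Gamma_{t-1}-\eta\Gamma_{t-1}G_{Q'} .
\]
This map is self-adjoint for the Frobenius product, with eigenvalues in $[0,1-c\eta/m]$.
\end{proof}

For a fit, $\E\phi_Q(V)=\langle\phi_Q,w\rangle$, so $\phi_Q^\top\theta^*=\Pi_mw$ on $Q$. All our fits have $\eta N\ge C_1mL$. For $C_1$ large, their final errors therefore satisfy
\begin{equation}\label{eq:fit}
|\E\tilde\theta_Q|\le n^{-10},\qquad\E|\tilde\theta_Q|^2\le C\eta,\qquad|\E\,\tilde\theta_Q\tilde\theta_{Q'}^\top|\le n^{-10}\quad(Q\cap Q'=\emptyset).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:1}}
It is enough to prove that, on the epoch starting at $n$ and for every deterministic vector $\beta$,
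\begin{equation}\label{eq:goal}
\max_i|\E R_i|=o(r_n),\qquad\Var\Big[\sum_i\beta_iR_i\Big]\le o(\tau_n/h_n)\,|\beta|^2 .
\end{equation}
Indeed, sums over nonadjacent epochs are independent, and $\tau_i/h_i=r_i^2/\gamma_i$. Thus (\ref{eq:goal}) and Lemma~\ref{lem:1}, with $p=1$ and $p=2$, bound the mean and the variance of $\sum_i\omega_{n,i}R_i$. Rounding $\widehat f_i$ amounts to adding $O(i^{-3}/\gamma_i)=o(r_i)$ to $R_i$, which is negligible by the same lemma.

\paragraph{Step 1: a level $l\ge1$.}
Write $m=m_l$, $m'=m_{l-1}$, $\eta=\eta_l$ and $N=N_l$. Fix an interval $I$ with first index $i_0$. Each $m$-cube is drawn with probability $M/m$, and $\|\Pi_mw-\Pi_{m'}w\|_\infty^2\le C\eta$. So (\ref{eq:fit}) gives
\begin{equation}\label{eq:u}
\|\E u-(\Pi_m-\Pi_{m'})w\|_\infty\le Cn^{-10},\qquad\E\|u\|^2\le C\eta m/M .
\end{equation}
For a deterministic function $\psi$ we also have
\begin{equation}\label{eq:u3}
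\Var\langle u,\psi\rangle\le C\eta\|\psi\|_\infty^2/M .
\end{equation}
To see this, split each of the $M$ terms of $\langle u,\psi\rangle$ into the part due to $(\Pi_m-\Pi_{m'})w$ and the part due to the errors of the fits. Each part has second moment at most $C\eta\|\psi\|_\infty^2/M^2$. The first parts are independent. The second parts have cross moments at most $Cn^{-10}\|\psi\|_\infty^2/M^2$, by (\ref{eq:fit}) applied given the drawn cubes. Since $\eta/M\ge1/n$, (\ref{eq:u3}) follows.

Let $\mathcal U$ be generated by the drawn cubes and their fits. It is independent of the observations in $I$. Given $\mathcal U$, Lemma~\ref{lem:2} applies to the $M$ recursions defining $\zeta_i$, with $\kappa_P^2=m'\|u\one_P\|^2+4\eta^2$. By (\ref{eq:u}),
\begin{equation}\label{eq:kappa}
\E\|\zeta_i\|^2\le C\,\E\sum_P\kappa_P^2/m'\le C\eta m/M .
\end{equation}
The formula for the mean in Lemma~\ref{lem:2} gives $\E[\langle u-\zeta_i,b_i\rangle\mid\mathcal U]=\langle u,\psi_i\rangle$, where
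\[
\psi_i=b_i-\Pi_{m'}b_i+\sum_{\text{all }m'\text{-cubes }P}\phi_P^\top(\Id-G_P/2)^{i-i_0}G_P^{-1}\langle\phi_P,b_i\rangle .
\]
This function is deterministic, and $\|\psi_i\|_\infty\le Cm'^{-s_2/d}+C(1-c/m')^{i-i_0}$. Moreover, $\psi_i-b_i$ lies in the range of $\Pi_{m'}$, which is orthogonal to $(\Pi_m-\Pi_{m'})w$. Therefore
\begin{equation}\label{eq:mean}
\E\big[\delta_iW_i^{(l)}Y_i\big]=\langle(\Pi_m-\Pi_{m'})w,b_i\rangle+O(n^{-10}).
\end{equation}

Now write $\sum_{i\in I}\beta_i\delta_iW_i^{(l)}Y_i=\Sigma_1+\Sigma_2-\Sigma_3$, with
\begin{gather*}
\Sigma_1=\sum_{i\in I}\beta_i\big(\delta_iW_i^{(l)}Y_i-\langle u-\zeta_i,b_i\rangle\big),\qquad\Sigma_2=\Big\langle u,\sum_{i\in I}\beta_i\psi_i\Big\rangle,\\
\Sigma_3=\sum_{i\in I}\beta_i\big\langle\zeta_i-\E[\zeta_i\mid\mathcal U],b_i\big\rangle .
\end{gather*}
Let $\beta_I$ be the restriction of $\beta$ to $I$. The terms of $\Sigma_1$ are martingale differences, so (\ref{eq:Y}), (\ref{eq:u}) and (\ref{eq:kappa}) give $\E\Sigma_1^2\le C|\beta_I|^2\eta m/(Mh_n)$. By (\ref{eq:u3}) and the Cauchy--Schwarz inequality,
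\[
\Var\Sigma_2\le\frac{C\eta}M\big(Nm'^{-2s_2/d}+m'\big)|\beta_I|^2\le\frac{Cm}M\big(Lm'^{-2s_2/d}+\eta\big)|\beta_I|^2 .
\]

For $\Sigma_3$, let $d_{t,P}$ be the increment at time $t$ of the recursion on $P$, and let $\tilde d_{t,P}=d_{t,P}-\E[d_{t,P}\mid\text{past}]$. Solving the linear recursion gives
\[
\Sigma_3=\sum_{t\in I}\sum_Pz_{t,P}^\top\tilde d_{t,P},\qquad z_{t,P}=\sum_{i\in I,\ i>t}\beta_i(\Id-G_P/2)^{i-1-t}\langle\phi_P,b_i\rangle .
\]
Since $|\langle\phi_P,b_i\rangle|\le C/m'$, Young's convolution inequality gives $\sum_t|z_{t,P}|^2\le C|\beta_I|^2$. At each time at most one $d_{t,P}$ is nonzero. By martingale orthogonality, Lemma~\ref{lem:2} and (\ref{eq:kappa}),
\[
\E\Sigma_3^2\le\E\sum_{t,P}|z_{t,P}|^2|d_{t,P}|^2\le C|\beta_I|^2\eta m/M .
\]
Sums over nonadjacent intervals are independent. Over the whole epoch we obtain
\begin{equation}\label{eq:level}
\Var\Big[\sum_i\beta_i\delta_iW_i^{(l)}Y_i\Big]\le\frac{C\varepsilon_l}{h_n}|\beta|^2,\qquad\varepsilon_l=\frac{m_l}M\Big(m_{l-1}^{-2s_1/d}+\frac{m_lL}n+h_nLm_{l-1}^{-2s_2/d}\Big).
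\end{equation}

\paragraph{Step 2: summing the levels.}
At level $0$, put $u=\sum_Q\widehat w_Q-w$. By (\ref{eq:fit}),
\[
\E u=\Pi_{m_0}w-w+O(n^{-10}),\qquad\E\|u\|^2\le C\eta_0,\qquad\Var\langle u,\psi\rangle\le C\eta_0\|\psi\|_\infty^2/m_0 .
\]
The decomposition of Step 1, with $\zeta_i=0$ and $\psi_i=b_i$, bounds the variance of $\sum_i\beta_i\delta_i(W_i^{(0)}-w(V_i))Y_i$ by $C\varepsilon_0|\beta|^2/h_n$, where $\varepsilon_0=\eta_0+h_nL\to0$.

The means (\ref{eq:mean}) telescope. Hence $\E R_i=\langle\Pi_{\bar k}w-w,b_i\rangle+O(n^{-9})=o(r_n)$ by (\ref{eq:prod}). By Minkowski's inequality, it remains to check that $(\sum_{l\ge1}\sqrt{\varepsilon_l})^2=o(\tau_n)$. We may suppose that $J\ge1$.

Under (T1), each term of $M\varepsilon_l$ is a multiple of a power of $m_l$. It is therefore bounded by the sum of its values at $1$ and at $\bar k$. This gives $M\varepsilon_l\le CL^{1+2d/s}(1+k_n\Delta_n)$. As $J\le CL$, the choice of $M$ yields $(\sum_{l\ge1}\sqrt{\varepsilon_l})^2\le C\tau_n/L$.

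Under (T2), we have $s_1>d/2$, and both $k_n^2/n$ and $h_nk_n^{1-2s_2/d}$ are $O(n^{-c})$. Since $m_l\le2^dm_{l-1}^{1+\epsilon}$, for small $\epsilon$ there is $c'>0$ such that
\[
\varepsilon_l\le C\Big(m_{l-1}^{1+\epsilon-2s_1/d}+\frac{\bar k^2L}n+h_nL\big(1+\bar k^{1+\epsilon-2s_2/d}\big)\Big)\le C\big(m_{l-1}^{-c'}+n^{-c'}\big).
\]
The $m_l$ at least double at each level and $m_0\to\infty$, so $\sum_l\sqrt{\varepsilon_l}\to0$.

\paragraph{Step 3: delayed weights.}
First ignore the limit on the number of waiting observations. Let $\widehat w^{(i)}$ be the sum, over all the $\bar k$-cubes, of the fits computed from $O_{i+1},\dots,O_{i+N}$, with independent roundings for each $i$. Only one of these fits is actually needed. Put $\widetilde Y_i=Y_i/p_i$ if $i$ is selected, and $\widetilde Y_i=0$ otherwise. Then $\E[\widetilde Y_i\mid O_i]=\delta_iY_i$, and
\[
\E\big[(\widetilde Y_i-\delta_iY_i)^2\mid V_i\big]\le\frac{\tau_n}{Lh_i}\E\big[|Y_i|\mid V_i\big]\le\frac{C\tau_n}{Lh_n}.
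\]
We have $R_i=\widetilde Y_i(\widehat w^{(i)}-w)(V_i)+(\widetilde Y_i-\delta_iY_i)w(V_i)$. The function $\widehat w^{(i)}$ is independent of $(V_i,\widetilde Y_i)$, and $\sup_v\E(\widehat w^{(i)}-w)^2(v)\to0$. It follows that $\E R_i^2=o(\tau_n/h_n)$.

Put $R_i'=\langle\widehat w^{(i)}-w,b_i\rangle$. The variables $R_i-R_i'$ are martingale differences in reversed time, with second moments at most $\E R_i^2$. The $R_i'$ are $N$-dependent. By (\ref{eq:prod}) and (\ref{eq:fit}), they have mean $o(r_n)$ and variance at most $C/(L\bar k)$. Thus
\[
\Var\Big[\sum_i\beta_iR_i'\Big]\le\frac{CN}{L\bar k}|\beta|^2\le CL|\beta|^2 ,
\]
and (\ref{eq:goal}) follows.

Each observation is selected with probability at most $CLh_n/\tau_n$, independently of the others. By Bernstein's inequality, the probability that the waiting limit is reached at time $i$ is smaller than any prescribed power of $1/n$, if $C_2$ is large. Also $|\widetilde Y_i\widehat w^{(i)}(V_i)|\le n^C$, because each step of a fit increases $|\theta|$ by at most $C\eta$. The limit therefore changes $R_i$ by $O(n^{-10})$ in $L^2$, which is negligible. The same holds if a waiting observation is stored as the vector $\widetilde Y_i\phi_Q(V_i)$ rounded to mesh $n^{-12}$. \qed

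\subsection{Proof of Theorem~\ref{th:1}}
The $Z_i$ are independent. Taylor's formula, dominated convergence and the continuity of $f_\pi$ at $x$ give
\[
\E Z_i-f(x)=h_i^2\Big(\frac{f^{(2)}(x)\mu_2(K)}2+o(1)\Big),\qquad\Var Z_i=\frac{f_\pi(x)R(K)+o(1)}{h_i},\qquad\E Z_i^4\le\frac C{h_i^3}.
\]
In Part 1, $r_n^2=\gamma_n/h_n$, $2\rho=\alpha-a$ and $h_n^2=(\sqrt c+o(1))r_n$. Lemma~\ref{lem:1}, with $p=1$ and $p=2$, shows that the mean and the variance of $(f_n(x)-f(x))/r_n$ tend to the stated values. With $p=4$ it gives
\[
\sum_i\omega_{n,i}^4\E Z_i^4\le C\sum_i\omega_{n,i}^4\gamma_i^{-3}r_i^6=o(r_n^4),
\]
so Lyapunov's theorem proves Part 1 for $f_n$.

In Part 2, $\rho=2a$, $\gamma_n/h_n=o(h_n^4)$ and $r_n=O(h_n^2)$. Lemma~\ref{lem:1} gives the stated bias and a variance $o(h_n^4)$.

Proposition~\ref{prop:1} transfers both parts to $\widehat f_n$. They pass to $f_n^*$ because $v_{n'}/v_n\to1$ for every sequence in $\GS$.

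For Part 3, note that $\Id-\eta\delta_t\phi_Q\phi_Q^\top$ has norm at most one. At level $l$, the fits are therefore bounded by $CN_l$, and the recursions defining $\zeta_i$ by $Cm_lN_l^2$. Since $1/\eta_l\le2m_l^{2s_1/d}$, each vector and each cube address takes $O(\log(m_lL))$ bits. At any time, a level serves one interval and prepares at most two, one of which belongs to the next epoch. Including $\widehat f_n(x)$ and the time index, the number of bits is of order at most
\[
L+m_0\log(m_0L)+M\sum_{l=1}^J\log(m_lL).
\]
This gives the bound under (T1). Under (T2), $\log(m_lL)\le3\log m_l$, and $\log m_l$ grows geometrically up to level $J-1$. The total is then $O(L)$.

Under (T3), the delay is eventually nondecreasing, so the weights are completed in order. Each waiting observation takes $O(L)$ bits, and the waiting limit gives the bound. \qed

\subsection{Proof of the upper bounds in Theorems~\ref{th:2} and~\ref{th:3}}
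Uniformly over $\mathcal F$, $|\E Z_i-f(x)|\le Ch_i^2$ and $\Var Z_i\le C/h_i$. Lemma~\ref{lem:1} and Proposition~\ref{prop:1} give $\E(f_n^*(x)-f(x))^2\le Cr_n^2$, so $f_n^*$ is accurate when $D$ is large. Choosing the best tuning proves the upper bounds in Theorem~\ref{th:3}.

For the curve, use (T1). In (\ref{eq:fn}), replace the kernel, as a function of $x$, by its piecewise linear interpolant on a dyadic grid of $[0,1]$. Take the mesh nonincreasing and of order $h_n/\log n$. The grids are nested, so the estimate is determined by $O(h_n^{-1}\log n)$ rounded values. All of them use the same weights.

The new variable $\check Y_i$ is a convex combination of two kernel terms. It satisfies (\ref{eq:Y}), which is all that Steps 1 and 2 use. The variables $\delta_iw(V_i)(\check Y_i-Y_i)$ are independent. Their means are $o(h_i^2)$ by (A3). Their second moments are $o(1/h_i)$, by continuity of translations of $K$ in $L^2$. Lemma~\ref{lem:1} shows that the new estimate differs from $f_n(x)$ by $o(r_n)$ in $L^2$, uniformly. \qed

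\section{Lower bounds on the memory}\label{app:B}
We use the perturbations of Robins et al.\ (2009), and bound the derivative of the acceptance probability of an algorithm. The bound on conditional means given the state follows Diakonikolas et al.\ (2019), and the reduction to terms of second order is in the spirit of Raz and Tal (2019). The splitting in Step 3 below is related to the shift of correlation of Hadar et al.\ (2019), and to a marking of the score in arXiv:2612.32352. The auxiliary notation of Appendix~\ref{app:A} is not used here, and $L=\log n$.

We quote two inequalities.
\begin{itemize}
\item For independent centred Euclidean vectors with $|X_t|\le b$ and $\sum_t\E|X_t|^2\le v$, we have $\Pb[|\sum_tX_t|>u]\le2\exp(-u^2/(2v+2bu/3))$. This is Bernstein's inequality in Hilbert space (Pinelis, 1994).
\item Let $\Phi$ be a function of independent variables, and let $\inf_j\Phi$ be its infimum over the $j$th variable. If $\sum_j(\Phi-\inf_j\Phi)^2\le v$, then
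\begin{equation}\label{eq:blm}
\Pb[\Phi>\E\Phi+u]\le e^{-u^2/(2v)}
\end{equation}
(Boucheron et al., 2013, Theorem 6.7).
\end{itemize}
The next lemma is a form of the level-one inequality of Talagrand (1996).

\begin{lemma}\label{lem:3}
Let $X_1,\dots,X_k$ be independent centred vectors with $|X_j|\le b$, and let $\sigma$ take at most $2^S$ values. Then $\sum_j\E|\E[X_j\mid\sigma]|^2\le2Sb^2$.
\end{lemma}

\begin{proof}
For a value of $\sigma$ with probability $p$, let $m$ be the conditional mean of $X=(X_j)_j$. The inequalities of Jensen and Hoeffding give $pe^{|m|^2/b^2}\le\E e^{m\cdot X/b^2}\le e^{|m|^2/(2b^2)}$. So $|m|^2\le2b^2\log(1/p)$. Now average, and bound the entropy of $\sigma$ by $S\log2$.
\end{proof}

\subsection{An information inequality}
Under a law $\Pb_0$, let an observation $O$ have a label $j(O)$ which is uniform on $\{1,\dots,k\}$. Let $z_0(O)\in\mathbb R$ and $y(O)\in\mathbb R^q$ be centred given the label. For $\theta\in[0,1]^q$, put $z=z_0+\theta^\top y$. Suppose that, for all $\theta$,
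\[
|y|\le\bar y,\qquad|z|\le\bar z,\qquad\E_0[|y|^2\mid j(O)]\le v_y,\qquad\E_0[z^2\mid j(O)]\le v_z .
\]
Draw $\lambda$ uniformly in $[-1,1]^k$. Given $\lambda$, the observations are independent with density $1+\lambda_{j(O)}z(O)$ with respect to $\Pb_0$. Their labels remain uniform and independent of $\lambda$.

\begin{prop}\label{prop:2}
Suppose that $q\le n$, $n^c\le k\le n$ and $\bar y,\bar z,v_y,v_z\in[n^{-2},n^{-c}]$, for a fixed $c>0$. Consider a deterministic algorithm with $S\ge1$ bits, and let $F=F(\sigma_n)\in[0,1]^q$. For large $n$ and every $\theta$,
\begin{equation}\label{eq:info}
\sum_{m=1}^q\Big(\frac{\partial\,\E F_m}{\partial\theta_m}\Big)^2\le CSL^3\,\frac nk\Big(v_y\min\Big\{1,\frac{nv_z}k\Big\}+v_y\bar z^2+v_z\bar y^2\Big).
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: decomposition of the score.} Write $j_t,y_t,z_t$ for the values at $O_t$. Cut $\{1,\dots,n\}$ into blocks of length
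\[
N=\min\{n,\lfloor c_1k/(v_zL)\rfloor\},
\]
the last one possibly shorter; the constant $c_1\le1$ is chosen below. Fix a block, or an initial segment of a block. With $t,t'$ ranging over its indices of label $j$, define for $\ell\in[-1,1]$
\begin{gather*}
\mathcal L_j(\ell)=\prod_t(1+\ell z_t),\qquad Y_j(\ell)=\sum_t\frac{y_t}{1+\ell z_t},\qquad Z_j(\ell)=\sum_t\frac{z_t}{1+\ell z_t},\\
U_j(\ell)=\sum_{t\ne t'}\frac{y_tz_{t'}}{(1+\ell z_t)(1+\ell z_{t'})},\qquad W_j(\ell)=\ell Y_j(\ell)-\frac{1-\ell^2}2U_j(\ell).
\end{gather*}
Since $(\mathcal L_jY_j)'=\mathcal L_jU_j$, we have $\mathcal L_jW_j=-\big(\tfrac12(1-\ell^2)\mathcal L_jY_j\big)'$. Hence
\begin{equation}\label{eq:stein}
\int_{-1}^1\mathcal L_j(\ell)W_j(\ell)\,d\ell=0 .
\end{equation}

Put
\[
D_y^2=C_3\big(Nv_yL/k+\bar y^2L^2\big),\qquad D_z^2=C_3\big(Nv_zL/k+\bar z^2L^2\big).
\]
Let $\mathcal G_j$ be the event
\[
\Big|\sum_ty_t\Big|\le D_y,\qquad\sum_t|y_t|^2\le D_y^2,\qquad\Big|\sum_tz_t\Big|\le D_z,\qquad\sum_tz_t^2\le D_z^2 .
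\]
Given $\lambda$, the means of the four sums have norms at most $N\sqrt{v_yv_z}/k$, $2Nv_y/k$, $Nv_z/k$ and $2Nv_z/k$. Since $Nv_z/k\le1$, Bernstein's inequality gives $\Pb[\mathcal G_j^c\mid\lambda]\le n^{-20}$ for an absolute constant $C_3$. Choose $c_1$ so small that $D_z\le1/10$ for large $n$.

We use $|\log(1+u)-u|\le u^2$ and $|(1+u)^{-1}-1|\le2|u|$ for $|u|\le1/2$, together with $|U_j|\le|Y_j||Z_j|+4\sum_t|y_t||z_t|$. On $\mathcal G_j$, for all $\ell$, they give
\begin{equation}\label{eq:good}
\tfrac12\le\mathcal L_j\le2,\qquad|Y_j|\le2D_y,\qquad|Z_j|\le2D_z,\qquad|W_j|\le3D_y .
\end{equation}
Outside $\mathcal G_j$, the variables $Y_j$, $Z_j$ and $W_j$ are $O(n^2)$.

Let $\circ$ be the coordinatewise product. Differentiating the likelihood shows that the left side of (\ref{eq:info}) equals $|E_1+E_2|^2$, where
\[
E_1=\sum_{\rm blocks}\E\Big[F\circ\sum_j\frac{1-\lambda_j^2}2U_j(\lambda_j)\Big],\qquad E_2=\sum_{\rm blocks}\E\Big[F\circ\sum_jW_j(\lambda_j)\Big].
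\]
The martingale $\E[F\mid\lambda,O_1,\dots,O_t]$ is a function of $(\lambda,\sigma_t)$. Let $\Xi_I$ be its increment over an interval $I$. For disjoint intervals and any square integrable vectors $X_I$, the Cauchy--Schwarz inequality in each coordinate gives
\begin{equation}\label{eq:cs}
\Big|\sum_I\E[\Xi_I\circ X_I]\Big|^2\le\sum_I\E|X_I|^2 .
\end{equation}

\emph{Step 2: the term $E_1$.} Let $Y_j^t$ and $Z_j^t$ be $Y_j(\lambda_j)$ and $Z_j(\lambda_j)$ for the part of the current block strictly before $t$. Ordering the pairs in $U_j$, we get
\[
E_1=\sum_{t=1}^n\E\left[F\circ\frac{1-\lambda_{j_t}^2}2\cdot\frac{y_tZ_{j_t}^t+z_tY_{j_t}^t}{1+\lambda_{j_t}z_t}\right].
\]
The factor multiplying $F$ is a martingale difference given $\lambda$, so $F$ may be replaced by $\Xi_{\{t\}}$. This is a function of $(\lambda,\sigma_{t-1},O_t)$, and $O_t$ is independent of the past given $\lambda$. We may therefore replace $Y_j^t$ and $Z_j^t$ by their conditional means given $(\lambda,\sigma_{t-1})$.

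Given $\lambda$ and the labels, the $Y_j^t$ are independent over $j$ and centred. Split each one according to $\mathcal G_j$ and its complement, and centre both parts. Apply Lemma~\ref{lem:3} and (\ref{eq:good}) to the first parts, and Jensen's inequality to the second. Removing the conditioning on the labels, again by Jensen's inequality, we get
\[
\sum_j\E\big|\E[Y_j^t\mid\lambda,\sigma_{t-1}]\big|^2\le CSD_y^2+Ckn^{-16}\le CSD_y^2 .
\]
The same bound holds for $Z_j^t$ with $D_z$. Since $j_t$ is uniform, (\ref{eq:cs}) yields
\begin{equation}\label{eq:E1}
|E_1|^2\le CS\,\frac nk\big(v_yD_z^2+v_zD_y^2\big).
\end{equation}

\emph{Step 3: the term $E_2$.} If $N=n$, then $E_2=0$ by (\ref{eq:stein}), because $F$ depends only on the observations of the single block. Suppose that $N<n$, and fix a block $I$. Its term $\sum_jW_j(\lambda_j)$ is centred given $\lambda$ and the past, so $F$ may be replaced by $\Xi_I$. This is a function of $\lambda$ and of the states $\sigma,\sigma'$ at the two ends of $I$.

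Let $\mathbf j$ be the sequence of labels in $I$, and let $\mathbf O_j$ be the list of its observations with label $j$. Given $\mathbf j$, the pairs $(\lambda_j,\mathbf O_j)$ are independent, with laws
\[
\tfrac12\mathcal L_j(\ell)\,d\ell\ \Pb_0(d\mathbf O_j\mid\mathbf j).
\]
Given $\lambda$ and all the observations, toss independent coins $\chi_j$ with success probabilities $\one_{\mathcal G_j}/(2\mathcal L_j(\lambda_j))$. These are at most one by (\ref{eq:good}). Let $\mathcal H$ be generated by $\mathbf j$, the coins, and the pairs with $\chi_j=0$. The factor $\mathcal L_j$ cancels on $\{\chi_j=1\}$. Consequently, given $\mathcal H$, the remaining $\lambda_j$ and $\mathbf O_j$ are \emph{all independent}. Each $\lambda_j$ is uniform, and $\mathbf O_j$ has law $\Pb_0(\cdot\mid\mathbf j,\mathcal G_j)$.

Define
\[
H_j=2\mathcal L_jW_j,\qquad\bar H_j(\ell)=\E_0[H_j(\ell)\mid\mathbf j,\mathcal G_j],\qquad\widetilde H_j=H_j-\bar H_j,\qquad X=\sum_{j:\,\chi_j=1}\widetilde H_j(\lambda_j).
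\]
Averaging over the coin turns $\chi_jH_j(\lambda_j)$ into $W_j(\lambda_j)\one_{\mathcal G_j}$. Also $\E_0[H_j(\ell)\mid\mathbf j]=0$, because every term of $H_j$ contains a centred factor $y_t$ which is independent of its other factors. It follows that
\[
\E|\chi_j\bar H_j(\lambda_j)|\le\E\big[|W_j(\lambda_j)|\one_{\mathcal G_j^c}\big]\le Cn^{-18}.
\]
The contribution of $I$ to $E_2$ is thus $\E[\Xi_I\circ X]$, up to a vector of norm $O(n^{-17})$. In this expression we may replace $X$ by $X_I=\E[X\mid\mathcal H,\lambda,\sigma,\sigma']$.

Condition on $\mathcal H$. From now on $j$ ranges over the labels with $\chi_j=1$, and $\|\cdot\|$ is the $L^2$ norm over the corresponding $\mathbf O_j$. For each possible initial state $\varsigma$, let $\Pi_\varsigma$ be the conditional expectation given the final state reached from $\varsigma$. This projection does not depend on $\lambda$. Put
\[
\Phi_\varsigma(\lambda)=\Big\|\Pi_\varsigma\sum_j\widetilde H_j(\lambda_j)\Big\| .
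\]
Given $\lambda$, the state $\sigma$ is independent of the block and of the coins. Hence
\[
\E|X_I|^2=\E\,\Phi_\sigma(\lambda)^2\le\E\max_\varsigma\Phi_\varsigma(\lambda)^2 .
\]
By (\ref{eq:good}), $|\widetilde H_j|\le24D_y$. By (\ref{eq:stein}), $\int\widetilde H_j(\ell)d\ell=0$. The cross terms therefore vanish, and Lemma~\ref{lem:3}, applied for each $\ell$, gives
\[
\E[\Phi_\varsigma^2\mid\mathcal H]=\frac12\int_{-1}^1\sum_j\|\Pi_\varsigma\widetilde H_j(\ell)\|^2d\ell\le CSD_y^2 .
\]

Next, fix $\lambda$ and write $\Phi_\varsigma(\lambda)=\sum_j(e,\widetilde H_j(\lambda_j))$, where $(\cdot,\cdot)$ is the $L^2$ product and $e$ lies in the range of $\Pi_\varsigma$ with $\|e\|\le1$. Replacing $\lambda_j$ by $\ell_j$ decreases $\Phi_\varsigma$ by at most $(e,\widetilde H_j(\lambda_j)-\widetilde H_j(\ell_j))$. Whatever the $\ell_j$, these differences are orthogonal and have norms at most $48D_y$. Bessel's inequality gives
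\[
\sum_j\big(\Phi_\varsigma-\inf\nolimits_j\Phi_\varsigma\big)^2\le CD_y^2 .
\]
By (\ref{eq:blm}) and a union bound over the $2^S$ states, $\E|X_I|^2\le CSD_y^2$.

There are at most $Cnv_zL/k$ blocks, so (\ref{eq:cs}) gives
\[
|E_2|^2\le CSL\,\frac nk\,v_zD_y^2 .
\]
The truncation errors are absorbed here, since $v_zD_y^2\ge n^{-6}$. Combining this with (\ref{eq:E1}) and with $Nv_z/k\le\min\{1,nv_z/k\}$ proves (\ref{eq:info}).
\end{proof}

\subsection{Proof of the lower bounds in Theorems~\ref{th:2} and~\ref{th:3}}
Let $\varphi\not\equiv0$ be smooth with compact support in $]0,1[^d$, and let $\psi$ be smooth with support in $[-1,1]$. Take both with zero integral and bounded by one, and with $\psi(0)=1$. Split $[0,1]^d$ into $k$ equal cubes, and let $\varphi_j$ be the copy of $\varphi$ on the $j$th cube, with the same height. The label of an observation is the index of the cube containing $V$. Put
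\[
\Lambda=\sum_j\lambda_j\varphi_j,\qquad A=c_0k^{-s_1/d},\qquad B=c_0k^{-s_2/d},\qquad h=k^{-s/(2d)} .
\]
For points $x_1,\dots,x_q$ of a fixed compact set, at mutual distances at least $2h$, let $\psi_m(t)=\psi((t-x_m)/h)$. Let $p_0$ be the standard normal density. For $\theta_0,\dots,\theta_q\in[0,1]$, consider
\[
g=1+\theta_0A\Lambda,\qquad w=2g,\qquad f(t|v)=p_0(t)+B\Lambda(v)\sum_{m=1}^q\theta_m\psi_m(t).
\]
The marginal density is
\[
f=p_0+\theta_0AB\Big(\int\Lambda^2\Big)\sum_{m=1}^q\theta_m\psi_m .
\]
We have $\|\Lambda\|_{C^t}\le Ck^{t/d}$ and $AB=c_0^2h^2$. So all these laws belong to $\mathcal F$ when $c_0$ is small. Choose $k\asymp k_n$ such that $AB\int\varphi^2>8Dr_n$. Then
\[
h\asymp h_n,\qquad nhA^2B^2\asymp\tau_n,\qquad A^2+hB^2+k/n\asymp\Delta_n .
\]

Let $\Pb_0$ be the law with $\lambda=0$. Since $\pi g=1/2$, the density of an observation with label $j$, with respect to $\Pb_0$, is $1+\lambda_j\sum_{m=0}^q\theta_my^{(m)}$, where
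\[
y^{(0)}=2A(1-\delta)\varphi_j(V),\qquad y^{(m)}=B\delta\varphi_j(V)\psi_m(T)/p_0(T)\quad(m\ge1).
\]
These functions are centred given the label. They are bounded by $CA$ and $CB$ respectively, and their conditional second moments are at most $CA^2$ and $ChB^2$.

Take an algorithm which is accurate at the $x_m$, and let $F_m$ indicate that its estimate at $x_m$ exceeds $p_0(x_m)+Dr_n$. By the law of large numbers, $\int\Lambda^2\to\frac13\int\varphi^2$ in probability. Hence $\E F_m\le1/3$ when $\theta_0\theta_m=0$, and $\E F_m\ge2/3-o(1)$ when $\theta_0\theta_m=1$.

Let $\theta_1,\dots,\theta_q$ vary with $\theta_0=1$; or, if $q=1$, let $\theta_0$ vary with $\theta_1=1$. In either case, each derivative in (\ref{eq:info}) has average at least $1/4$ over $[0,1]^q$ and over the random seeds. Proposition~\ref{prop:2} applies for each value of the seeds. By Jensen's inequality, \emph{the right side of (\ref{eq:info}) is at least $q/16$}.

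\paragraph{One point.}
Take $q=1$ and $x_1=x$. If $A^2\ge hB^2$, vary $\theta_1$, so that $y=y^{(1)}$ and $z_0=y^{(0)}$. Otherwise vary $\theta_0$, and exchange these roles. We may take
\[
v_y\asymp\min\{A^2,hB^2\},\qquad v_z\asymp\max\{A^2,hB^2\},\qquad\bar z\asymp A+B,
\]
with $\bar y\asymp B$ in the first case and $\bar y\asymp A$ in the second. In both cases,
\[
v_y\bar z^2+v_z\bar y^2\le CA^2B^2,\qquad v_y\min\Big\{1,\frac{nv_z}k\Big\}=\frac{v_yv_z}{\max\{v_z,k/n\}}\le\frac{ChA^2B^2}{\Delta_n}.
\]
Therefore $1\le CSL^3\tau_nk_n^{-1}(\Delta_n^{-1}+h_n^{-1})$, that is,
\begin{equation}\label{eq:loc}
S\ge cL^{-3}k_n\tau_n^{-1}\min\{h_n,\Delta_n\}.
\end{equation}

For the bound $c\log n$, take $\pi=1/2$ and an independent uniform $V$. Mixtures of two normal densities give $c/r_n$ laws in $\mathcal F$ whose values $f(x)$ are more than $2Dr_n$ apart. For fixed seeds there are at most $2^S$ possible estimates, and each is within $Dr_n$ of at most one of these values. The success probabilities thus add up to at most $2^S$, and $2^S\ge c/r_n$. This proves Theorem~\ref{th:3}.

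\paragraph{The curve.}
Take $q=\lfloor1/(2h)\rfloor$, $x_m=(2m-1)h$, $z_0=y^{(0)}$ and $y=(y^{(m)})_{m\ge1}$. The $\psi_m$ are nonzero on disjoint sets, so we may take $v_y\asymp\bar y^2\asymp B^2$ and $v_z\asymp\bar z^2\asymp A^2+B^2$. Since $k\le n$, the first term in (\ref{eq:info}) dominates the other two. We obtain
\begin{equation}\label{eq:glob}
S\ge\frac{c\,k_n}{L^3\tau_n}\Big(A^2+\frac kn\cdot\frac{A^2}{A^2+B^2}\Big).
\end{equation}
If $s_1\le s_2$, then $A\ge B$ and the bracket is at least $c\Delta_n$. If $k_n=O(nh_n)$, then $\Delta_n\le C(A^2+\min\{h_n,\Delta_n\})$, and we add (\ref{eq:loc}) to (\ref{eq:glob}). In both cases $S\ge cL^{-3}k_n\Delta_n/\tau_n$.

Finally, take $\pi=1/2$, an independent uniform $V$, and $f=p_0+AB\sum_m\theta_m\psi_m$ with independent fair bits $\theta_m$. Since $AB>2Dr_n$, each bit can be recovered from $\sigma_n$ with probability at least $2/3$. By Fano's inequality and the independence of the bits, the mutual information between $\sigma_n$ and $(\theta_m)_m$ is at least $cq$. Hence $S\ge c/h_n$, which completes the proof of Theorem~\ref{th:2}. \qed

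\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. \textit{J. Comput. System Sci.}, \textbf{58}, 137--147.
\item Baraket, S., Daayeb, H., Khardani, S., Lyu, G. and Ouimet, F. (2026). Dirichlet kernel density estimation on the simplex with missing data. arXiv:2603.07447.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \textit{Concentration Inequalities}. Oxford University Press.
\item Canonne, C. L. and Yang, J. Q. (2023). Simpler distribution testing with little memory. arXiv:2311.01145.
\item Diakonikolas, I., Gouleakis, T., Kane, D. M. and Rao, S. (2019). Communication and memory efficient testing of discrete distributions. \textit{Proc. COLT}. arXiv:1906.04709.
\item Dubnicka, S. R. (2009). Kernel density estimation with missing data and auxiliary variables. \textit{Aust. N. Z. J. Stat.}, \textbf{51}, 247--270.
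\item Galambos, J. and Seneta, E. (1973). Regularly varying sequences. \textit{Proc. Amer. Math. Soc.}, \textbf{41}, 110--116.
\item Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \textit{Oper. Res.}, \textbf{56}, 607--617.
\item Gy\"orfi, L. and Walk, H. (1996). On the averaged stochastic approximation for linear regression. \textit{SIAM J. Control Optim.}, \textbf{34}, 31--61.
\item Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. \textit{Proc. STOC}.
\item Li, Q. and Lyu, X. (2025). Multi-pass streaming lower bounds for uniformity testing. arXiv:2511.03960.
\item Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009). The stochastic approximation method for the estimation of a multivariate probability density. \textit{J. Statist. Plann. Inference}, \textbf{139}, 2459--2478.
\item Newey, W. K. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
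\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \textit{Ann. Probab.}, \textbf{22}, 1679--1706.
\item Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.
\item Raz, R. and Tal, A. (2019). Oracle separation of BQP and PH. \textit{Proc. STOC}.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \textit{IMS Collections}, \textbf{2}, 335--421.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \textit{Electron. J. Stat.}, \textbf{3}, 1305--1321.
\item Slaoui, Y. (2016). Recursive kernel density estimators under missing data. arXiv:1606.06988; \textit{Comm. Statist. Theory Methods}, \textbf{46}, 9101--9125.
\item Talagrand, M. (1996). How much are increasing sets positively correlated? \textit{Combinatorica}, \textbf{16}, 243--258.
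\item Wang, Q. (2008). Probability density estimation with data missing at random when covariables are present. \textit{J. Statist. Plann. Inference}, \textbf{138}, 568--587.
\item \textit{Memory-sample tradeoffs in high-dimensional statistics}. Preprint, arXiv:2612.42591.
\item \textit{Online learning with semiparametric stochastic approximation}. Preprint, arXiv:2612.49820.
\item \textit{Optimal sample complexity for streaming entropy estimation}. Preprint, arXiv:2612.32352.
\end{list}
\end{document}
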